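# The Critical Sample Size of Multi-Point Bandit Learning in Merely Coherent Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** Optimistic mirror descent with multi-point pseudo-gradient estimates is known to converge in merely coherent games when the sample sizes satisfy $\sum_k 1/T_k<\infty$. We ask whether the sample size can be held fixed, and exactly how large it must then be. For two-player zero-sum games with $d\ge2$ decision variables per player and an interior critical point, the answer, in the Euclidean setting and for small step sizes, is an integer that depends only on $d$. Every summable sequence of query radii gives almost sure convergence if $T\ge 4d-2$, and this is false in every nonsingular bilinear game if $T\le 4d-3$. For $d\ge5$, faster decaying radii lower the threshold to $4d-4$ and no further. Between the two thresholds, play can converge in probability and still reach the boundary infinitely often. For $N$-player games with a regular interior critical point, we prove a dichotomy: either a constant sample size suffices, or $T_k/\log k\to\infty$ is necessary and sufficient. The results are illustrated on Rock-Paper-Scissors.

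## I. INTRODUCTION

In many multi-agent systems, a player sees the cost of the action it has just taken and nothing else. It must then estimate its partial gradient by perturbing that action. All players do so at once, so the exploration of each is noise for the others. This noise is most harmful in merely coherent games, where the pseudo-gradient may only rotate the state around an equilibrium.

Huang and Hu [1] control the noise by averaging $T_k$ payoff differences at iteration $k$ and passing the result to optimistic mirror descent (OMD). They prove almost sure (a.s.) convergence when the query radii $\delta_k$ and the reciprocals $1/T_k$ are summable. They also report experiments outside this regime, in which a small constant sample size diverges and a larger one appears to approach a neighborhood of the solution. We ask whether there is a critical constant sample size for *exact* convergence, and what determines it.

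*Related Work:* Single-point bandit schemes converge in strictly monotone games [2] and pseudo-monotone plus games [3]. Neither class contains the bilinear games considered below. Growing batches, which Iusem et al. [4] used for stochastic variational inequalities, are what allows [1] to cover mere coherence.

Two first-order results are the closest to ours. Chavdarova et al. [5] gave a finite-sum bilinear game in which stochastic extra-gradient diverges in mean square, at every step size, if the batch contains at most half of the data. Hsieh et al. [6], building on [7], proved a.s. convergence of optimistic gradient under multiplicative noise by enlarging the look-ahead step. Their condition is only sufficient and requires that step to be at least twice the update step. They leave constrained games to future work.

In zeroth-order minimization, Song et al. [8] characterized mean-square stability, and Guillaume and Chhor [9] identified a batch size beyond which queries are wasted. There a smaller step compensates for a smaller batch. Here it does not.

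We borrow three general ideas: powers and logarithms of the norm as Lyapunov functions [10], perturbed test functions [11], and Kesten's mechanism by which multiplicative noise produces power-law excursions [12]. The last was brought to stochastic gradient descent in [13].

*Contributions:* First, we prove that the algorithm of [1], with Euclidean projections and a fixed sample size, converges a.s. in all smooth merely coherent two-player zero-sum games with an interior critical point. Second, we find the exact critical sample size when both players have dimension $d$. It does not depend on the payoff matrix, the feasible sets or the (small) step size. It does depend on the query radii: for $\delta_k\asymp k^{-a}$, the threshold in bilinear games is $4d-5+2/a+O_a(1/d)$. Third, for general games with a unique critical point, we replace the superlinear growth of $T_k$ in [1] by $T_k/\log k\to\infty$ and show that this is optimal.

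*Basic Notations:* $\|\cdot\|$ is the Euclidean or spectral norm, and $a_+=\max\{a,0\}$. Superscripts $i,j$ index players. $\nabla J^i$ is the gradient with respect to the whole action profile. Bounds written $O(\cdot)$ hold surely, with constants independent of the step size and the iteration.

## II. SETUP AND PRELIMINARIES

### A. Game Formulation

Player $i\in\{1,\dots,N\}$ minimizes $J^i(x^i;x^{-i})$ over $x^i\in\mathcal X^i\subset\mathbb R^{n^i}$. Let $\mathcal X=\prod_i\mathcal X^i\subset\mathbb R^n$, let $\Pi$ be the Euclidean projection onto $\mathcal X$, and let $F=[\nabla_{x^i}J^i]_i$.

**Assumption 1.** Each $\mathcal X^i$ is compact and convex with non-empty interior, and each $\nabla J^i$ is Lipschitz on $\mathcal X$.

We write $L$ for a Lipschitz constant of $F$. A *critical point* (CP) is an $x_*\in\mathcal X$ with $\langle F(x_*),x-x_*\rangle\ge0$ for all $x\in\mathcal X$. The set $\mathcal X_*$ of CPs is non-empty and compact.

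**Assumption 2** (Mere Coherence). $\langle F(x),x-x_*\rangle\ge0$ for all $x\in\mathcal X$ and $x_*\in\mathcal X_*$.

By continuity, any point $x_*$ satisfying these inequalities is a CP. Hence $\mathcal X_*$ is convex under Assumption 2.

**Assumption 3.** Some CP $x_*$ lies in $\operatorname{int}\mathcal X$. In particular, $F(x_*)=0$.

**Definition 1.** A game is

- *regular* if, for some $\sigma>0$ and some interior CP $x_*$, $\|F(x)\|\ge\sigma\|x-x_*\|$ on $\mathcal X$;
- *zero-sum of order $d$* if $N=2$, $n^1=n^2=d\ge2$ and $J^2=-J^1$;
- *bilinear of order $d$* if it is zero-sum of order $d$ and $J^1(x)=(x^1-x_*^1)^\top A(x^2-x_*^2)+\text{const}$, with $A$ invertible and $x_*\in\operatorname{int}\mathcal X$.

Bilinear games are regular and merely coherent.

### B. Optimistic Mirror Descent with Multi-Point Estimates

Fix balls $\mathbb B(o^i,\varrho^i)\subseteq\mathcal X^i$. Throughout, the radii $\delta_k\in(0,\min_i\varrho^i]$ are deterministic, non-increasing, and tend to zero. Write $Y_k$ for the leading state, denoted $X_{k+1/2}$ in [1]. Starting from $X_1\in\mathcal X$ and $G_0=0$, the updates are

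$$Y_k=\Pi(X_k-\theta\tau G_{k-1}),\qquad X_{k+1}=\Pi(X_k-\tau G_k).\tag{OMD}$$

Between these two steps, player $i$ draws independent uniform unit vectors $u^i_{k,0},\dots,u^i_{k,T_k}\in\mathbb R^{n^i}$ and plays

$$\hat X^i_{k,t}=\bar Y^i_k+\delta_ku^i_{k,t},\qquad \bar Y_k^i=\Big(1-\frac{\delta_k}{\varrho^i}\Big)Y^i_k+\frac{\delta_k}{\varrho^i}o^i.$$

It then computes

$$G^i_k=\frac{n^i}{\delta_kT_k}\sum_{t=1}^{T_k}\big(J^i(\hat X_{k,t})-J^i(\hat X_{k,0})\big)u^i_{k,t}.\tag{MPG}$$

For $\theta=1$, this is Algorithm 1 of [1] with the Euclidean distance-generating function. We allow any $\theta\ge1$ so as to include the step-size separation of [6], [7].

Let $\mathbf u_k$ collect the directions drawn at iteration $k$. Let $\mathcal F_k=\sigma(\mathbf u_1,\dots,\mathbf u_{k-1})$ and $\mathbb E_k=\mathbb E[\,\cdot\mid\mathcal F_k]$. Both $X_k$ and $Y_k$ are $\mathcal F_k$-measurable. We say that the algorithm *converges* if, a.s., $X_k$ and $Y_k$ tend to a common CP. The actions $\hat X_{k,t}$ then tend to that CP uniformly in $t$.

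## III. THE NOISE OF THE MULTI-POINT ESTIMATE

For directions $\mathbf u=(u_0,\dots,u_T)$, define the linearized estimate and its error by

$$\Gamma^i(y,\mathbf u)=\frac{n^i}{T}\sum_{t=1}^T\langle\nabla J^i(y),u_t-u_0\rangle u^i_t,\qquad V(y,\mathbf u)=\Gamma(y,\mathbf u)-F(y).$$

**Lemma 1.** Under Assumption 1, $G_k=\Gamma(Y_k,\mathbf u_k)+O(\delta_k)$ and $\Gamma(\cdot,\mathbf u)$ is Lipschitz, with constants independent of $T$ and $\mathbf u$. Given $u_0$, $\Gamma(y,\mathbf u)$ is an average of $T$ bounded i.i.d. vectors with mean $F(y)$. Moreover,

$$T\,\mathbb E\|V(y,\mathbf u)\|^2=\Phi(y)-\|F(y)\|^2,\qquad \Phi(y):=2\sum_{i,j}\frac{(n^i)^2}{n^j}\|\nabla_{x^j}J^i(y)\|^2 .$$

*Proof:* See Appendix A.

Let $\Lambda\in[0,\infty]$ be the least constant with $\Phi\le\Lambda\|F\|^2$ on $\mathcal X$. When $\Lambda<\infty$, the noise is multiplicative: $\Gamma(y,\mathbf u)=O(\|F(y)\|)$. This holds in every two-player zero-sum game, because there $\|\nabla J^i\|=\|F\|$.

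The total variance does not decide a.s. behavior. We also need the variance in the radial direction.

**Lemma 2.** In a zero-sum game of order $d$, let $f=F(y)$, $V=V(y,\mathbf u)$ and $x\in\mathbb R^{2d}$. Put $Q(f,x)=\sum_{i=1}^2\big(\|f^i\|^2\|x^i\|^2+2\langle f^i,x^i\rangle^2\big)$. Then

$$T\,\mathbb E\|V\|^2=(4d-1)\|f\|^2,\tag{1}$$

$$T\,\mathbb E\langle V,x\rangle^2=2\|f\|^2\|x\|^2+\langle f,x\rangle^2-\frac{2Q(f,x)}{d+2}\ \ge\ \Big(2-\frac3{d+2}\Big)\|f\|^2\|x\|^2.\tag{2}$$

*Proof:* See Appendix B.

## IV. CRITICAL SAMPLE SIZES AND CONVERGENCE ANALYSIS

We use the following form of the Robbins-Siegmund theorem.

**Lemma 3** ([14]). Let $Z_k,\alpha_k,\beta_k\ge0$ be adapted, with $\mathbb E_kZ_{k+1}\le Z_k+\alpha_k-\beta_k$ and $\sum_k\alpha_k<\infty$ a.s. Then, a.s., $Z_k$ has a finite limit and $\sum_k\beta_k<\infty$.

We will apply it to a power of the distance to a CP. Set $\varphi_p(w)=(2/p)w^{p/2}$ for $p>0$, and $\varphi_0(w)=\log w$.

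**Lemma 4.** Let $p\ge0$. Let $r>0$, $0\le\eta\le s=O(r)$ and $W=(1+O(\tau))r^2$ be numbers, and write $\mathcal E$ for any term that is $O(\tau^3s^2+\tau\eta r)$. Suppose that

$$W'=W-2\tau\xi+\tau^2H+\mathcal E,$$

where the random variables $\xi,H$ satisfy $\mathbb E\xi=0$, $\xi=O(sr)$ and $H=O(s^2)$. Then, for small $\tau$, $W/2\le W'\le2W$ and

$$\mathbb E\varphi_p(W')=\varphi_p(W)+r^{p-2}\Big[\tau^2\Big(\mathbb EH+(p-2)\frac{\mathbb E\xi^2}{r^2}\Big)+\mathcal E\Big].$$

*Proof:* See Appendix C.

For $T_k\equiv T$, define the *effective sample size*

$$S=(2\theta-1)T.$$

For the algorithm of [1], $S=T$. The gain from optimism and the loss from noise are both of order $\tau^2$, which is why $\tau$ is absent from the thresholds below.

**Theorem 1.** Suppose that Assumptions 1–3 hold, $T_k\equiv T$ and $p>0$. Suppose also that either

(a) $\Lambda<\infty$, $p\le2$ and $S>\Lambda-1$, or

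(b) the game is zero-sum of order $d$ and

$$S>4d-5+2p+\frac{3(2-p)_+}{d+2}.\tag{3}$$

Then there is $\tau_0>0$, independent of $X_1$ and $(\delta_k)$, such that the following hold for $0<\tau\le\tau_0$.

(i) If $\sum_k\delta_k^p<\infty$, and either $p\le1$ or the game is regular, then the algorithm converges.

(ii) If the game is regular, then for some $C<\infty$ and $\lambda\in(0,1)$ depending on $\tau$,

$$\mathbb E\|X_k-x_*\|^p\le C\Big(\lambda^k+\sum_{j\le k}\lambda^{k-j}\delta_j^p\Big).$$

*Proof:* See Appendix D.

In regular games, geometrically decaying radii therefore give a geometric rate in the total number of payoff queries. The converse below holds in each individual bilinear game.

**Theorem 2.** Let $T_k\equiv T$ and $p\ge0$ satisfy

$$S<4d-5+2p+\frac{\min\{2-p,\,4-2p\}}{d+2}.\tag{4}$$

There is $\tau_1=\tau_1(d,T,\theta,p)>0$ with the following property. In every bilinear game of order $d$ and from every initial point, if $0<\tau\|A\|\le\tau_1$ and $\sum_k\delta_k^p=\infty$, then a.s. $X_k$ or $Y_k$ lies on $\partial\mathcal X$ for infinitely many $k$.

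*Proof:* See Appendix E.

We then say that the algorithm *fails*. In that case the actual play does not tend to $x_*$. Indeed, $Y_k\to x_*$ would force $G_k\to0$, and eventually $X_k=Y_k+\theta\tau G_{k-1}\to x_*$.

For $p\le2$, the right-hand sides of (3) and (4) differ by at most $4/(d+2)$. Since $T$ is an integer, exact thresholds follow.

**Corollary 1.** Let $\theta=1$, $T_k\equiv T$, and let $\tau$ be sufficiently small. Below, convergence is asserted in every zero-sum game of order $d$ satisfying Assumptions 1–3, and failure in every bilinear game of order $d$.

(i) If $T\ge4d-2$, the algorithm converges for all summable radii. If $T\le4d-3$, it fails for the summable radii $\delta_k\asymp k^{-a}$ with $1<a<1+\frac1{2d+2}$.

(ii) If $T\le4d-5$, it fails for all radii. If $T\ge4d-3$, or if $T=4d-4$ and $d\ge5$, it converges for geometrically decaying radii.

*Proof:* For (i), take $p=1$ in (3) and $p=1/a$ in (4). For (ii), take $p=0$ in (4) and a small $p>0$ in (3). ∎

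For $d\ge5$, $T\in\{4d-4,4d-3\}$ and the polynomial radii in (i), Theorem 1(ii) with small $p$ still gives $X_k\to x_*$ in probability, although the algorithm fails. Optimism can also replace samples: with $\theta=2d$ and summable radii, two queries per iteration ($T=1$) suffice.

We now turn to games in which the noise does not vanish at equilibrium.

**Theorem 3.** Suppose that Assumptions 1 and 2 hold and $\theta=1$.

(i) Let $T_k\equiv T$ and all $n^i\ge2$. Almost surely, if $X_k$ and $Y_k$ have a common limit $x$, then $\nabla J^i(x)=0$ for every $i$.

(ii) If $\tau L<1/3$ and $T_k/\log k\to\infty$, then the distances from $X_k$ and $Y_k$ to $\mathcal X_*$ tend to zero a.s.

(iii) Let $x_*$ be an interior CP with $\nabla J^i(x_*)\ne0$ for some $i$. If $T_k$ is non-decreasing and $T_k/\log k\not\to\infty$, then $\mathbb P(X_k\to x_*)=0$ for every $\tau>0$.

*Proof:* See Appendix F.

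**Corollary 2.** Consider a regular game satisfying Assumptions 1–3, with $\theta=1$, summable radii, non-decreasing $T_k$ and small $\tau$. If $\nabla J^i(x_*)=0$ for all $i$, a constant sample size suffices for convergence. Otherwise the algorithm converges if and only if $T_k/\log k\to\infty$.

*Proof:* In the first case, $\|\nabla J^i(x)\|=O(\|x-x_*\|)=O(\|F(x)\|)$, so $\Lambda<\infty$ and Theorem 1 applies. The second case follows from Theorem 3 once the CP is known to be unique. Any CP $z$ satisfies $\langle F(z),x_*-z\rangle=0$ by Assumption 2. Thus $\langle F(z),\cdot\rangle$ attains its minimum over $\mathcal X$ at an interior point. Hence $F(z)=0$ and $z=x_*$. ∎

## V. EXAMPLES

### A. The Rock-Paper-Scissors Game

In the two-dimensional coordinates used in [1], this game is bilinear of order $2$, with $A=\begin{bmatrix}0&3\\-3&0\end{bmatrix}$. Take the radii $\delta_k=0.1(k+20)^{-1.1}$ of [1], $\theta=1$, a small step size, and Euclidean projections in place of the entropic ones.

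Since $1<1.1<7/6$, Corollary 1 shows that the algorithm converges if and only if $T\ge6$. For $T=5$, it converges in probability, by Theorem 1(ii) with $p<0.4$. Nevertheless, a.s., infinitely many of its states assign probability zero to some pure strategy.

### B. A Game with a Continuum of Critical Points

The condition $\sum_k1/T_k<\infty$ of [1] cannot be relaxed if one wants convergence to a single point in every merely coherent game. Let $N=2$, $\mathcal X^i=[-1,1]$ and $J^i(x)=x^{-i}$, so that $F\equiv0$. The $G^1_k$ are independent, symmetric and uniformly bounded, with variance $2/T_k$. If $\sum_k1/T_k=\infty$, their partial sums are a.s. unbounded in both directions.

A convergent sequence $X^1_k$ would eventually avoid one endpoint, say $+1$. From then on $X^1_{k+1}\ge X^1_k-\tau G^1_k$, which would make $X_k^1$ unbounded.

## VI. CONCLUSION

With a fixed sample size, multi-point bandit learning in zero-sum games has a sharp threshold. It is $4d-2$ for general summable radii and, when $d\ge5$, $4d-4$ for the best radii. Regular games in which the full payoff gradients do not vanish at equilibrium need just over logarithmically many samples.

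Our thresholds concern exact payoff observations, Euclidean projections and small steps. We have not determined them for other mirror maps or for players of unequal dimension. The case $T=4d-4$ with $d\in\{2,3,4\}$ in Corollary 1(ii) also remains undecided.

## APPENDIX

### A. Proof of Lemma 1

By the mean value theorem,

$$J^i(\hat X_{k,t})-J^i(\hat X_{k,0})=\delta_k\langle\nabla J^i(Z),u_{k,t}-u_{k,0}\rangle$$

for some $Z\in\mathcal X$ with $\|Z-Y_k\|=O(\delta_k)$. The first two claims now follow from the Lipschitz continuity of $\nabla J^i$.

The blocks of $u_t$ are independent and centered, with covariances $I/n^j$. Given $u_0$, the summands of $\Gamma$ are therefore i.i.d. with mean $F(y)$, whatever the value of $u_0$. The second moment of one summand is $\sum_i(n^i)^2\,\mathbb E\langle\nabla J^i(y),u_1-u_0\rangle^2=\Phi(y)$. ∎

### B. Proof of Lemma 2

Here $\Phi=4d\|F\|^2$, which gives (1). Let $\Sigma=\operatorname{diag}(I,-I)$ and $v_t=\Sigma u_t$, which has the same law as $u_t$. Since $f=\Sigma\nabla J^1(y)$,

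$$\Gamma=\frac dT\sum_{t=1}^T\langle f,v_t-v_0\rangle v_t.$$

For $e$ uniform on the unit sphere of $\mathbb R^d$,

$$\mathbb E\langle a,e\rangle^2\langle b,e\rangle^2=\frac{\|a\|^2\|b\|^2+2\langle a,b\rangle^2}{d(d+2)}.$$

Expanding over the two independent blocks of $v_1$ gives

$$\begin{aligned}d^2\,\mathbb E\langle f,v_1\rangle^2\langle x,v_1\rangle^2&=\tfrac d{d+2}Q+\|f^1\|^2\|x^2\|^2+\|f^2\|^2\|x^1\|^2+4\langle f^1,x^1\rangle\langle f^2,x^2\rangle\\&=\|f\|^2\|x\|^2+2\langle f,x\rangle^2-\tfrac2{d+2}Q.\end{aligned}$$

The baseline adds $d^2\,\mathbb E\langle f,v_0\rangle^2\langle x,v_1\rangle^2=\|f\|^2\|x\|^2$, and the cross term vanishes. Subtracting the squared mean $\langle f,x\rangle^2$ proves the equality in (2).

For the inequality, let $\|f\|=\|x\|=1$. Put $\alpha_i=\|f^i\|\|x^i\|$ and $\beta_i=\langle f^i,x^i\rangle$, so that $|\beta_i|\le\alpha_i$ and $\alpha_1+\alpha_2\le1$. Assume $\alpha_2\le\alpha_1$, and set

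$$w=1-2\alpha_2\ge0,\qquad s=|\beta_1+\beta_2|,\qquad m=|\beta_1-\beta_2|\le1.$$

From $m\le s+2\alpha_2$ we get $w\le(1-m)+s$. Hence

$$Q=\alpha_1^2+\alpha_2^2+m^2+s^2\le\tfrac{1+w^2}2+m^2+s^2\le\tfrac12+(1-m)^2+m^2+2s^2\le\tfrac32+2s^2.$$

Since $s^2=\langle f,x\rangle^2$ and $4/(d+2)\le1$, the inequality follows. ∎

### C. Proof of Lemma 4

Let $\Delta=W'-W$. Then $\Delta=O(\tau sr)$, so $|\Delta|\le W/2$ for small $\tau$. Taylor's formula gives

$$\varphi_p(W')=\varphi_p(W)+W^{p/2-1}\Big[\Delta+\frac{p-2}{4W}\Delta^2+O\Big(\frac{|\Delta|^3}{W^2}\Big)\Big].$$

We have $\mathbb E\Delta=\tau^2\mathbb EH+\mathcal E$ and $|\Delta|^3/W^2=O(\tau^3s^2)$. Also $\Delta=-2\tau\xi+O(\tau^2s^2+\tau\eta r)$, so $\Delta^2/W=4\tau^2\xi^2/r^2+\mathcal E$. The expectation of the bracket is thus the one claimed. It is $O(\tau^2s^2)+\mathcal E$, so replacing $W^{p/2-1}$ by $r^{p-2}$ costs another term $r^{p-2}\mathcal E$. ∎

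### D. Proof of Theorem 1

Translate so that $x_*=0$ and $\mathbb B(0,R)\subseteq\mathcal X$. Constants may depend on the game, $R$, the fixed balls, $T$, $\theta$ and $p$. Write $f_k=F(Y_k)$, $\Gamma_k=\Gamma(Y_k,\mathbf u_k)$ and $V_k=\Gamma_k-f_k$. Define

$$\eta_k=\max_{j\le k}2^{j-k}\delta_j,\qquad s_k=\|f_k\|+\eta_k,\qquad r_k^2=\|X_k\|^2+\eta_k^2 .$$

Then $\delta_k\le\eta_k$, $\eta_k/2\le\eta_{k+1}\le\eta_k$ and $\eta_k^p\le\sum_{j\le k}2^{p(j-k)}\delta_j^p$. Both $s_k$ and $r_k$ are bounded. Let $\mathcal E_k$ denote any term that is $O(\tau^3s_k^2+\tau\eta_kr_k)$.

*Step 1: Sizes of increments.* In both cases $\Lambda<\infty$, so $\|G_k\|\le Ks_k$ for some $K$. Fix $K'\ge4\theta K$. We claim that $\|X_k-Y_k\|\le K'\tau s_k$ for all $k$ when $\tau$ is small.

This is true for $k=1$. If it holds at $k$, then $\|Y_{k+1}-Y_k\|\le(K'+K+\theta K)\tau s_k$, and so $s_{k+1}\ge s_k/2-O(\tau s_k)\ge s_k/4$. Therefore $\|X_{k+1}-Y_{k+1}\|\le\theta K\tau s_k\le K'\tau s_{k+1}$, which proves the claim. Using also $F(0)=0$, we obtain

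$$X_k-Y_k,\ \ Y_{k+1}-Y_k,\ \ f_{k+1}-f_k=O(\tau s_k),\qquad s_k=O(r_k).\tag{5}$$

*Step 2: An energy with a boundary correction.* Projecting the look-ahead step can cancel part of the gain from optimism. We correct the energy to account for this.

Let $\nu(z)=z-\Pi(z)$. This map is non-expansive and vanishes on $\mathcal X$, and $\|\nu\|^2$ is convex with gradient $2\nu$. Define

$$\Psi(x,y)=\mathbb E_{\mathbf u}\big\|\nu\big(x-(1+\theta)\tau\Gamma(y,\mathbf u)\big)\big\|^2,$$

$$W_k=r_k^2-2\tau\langle f_k,X_k-Y_k\rangle-\Psi(X_k,Y_k)=r_k^2+O(\tau^2s_k^2).$$

Put

$$a_k=\nu(X_k-\tau G_k),\quad b_k=\nu(X_{k+1}-\theta\tau G_k),\quad\nu_k=\nu(X_k-(1+\theta)\tau\Gamma_k),\quad\bar\nu_k=\mathbb E_k\nu_k.$$

All four vectors are $O(\tau s_k)$, and

$$X_{k+1}=X_k-\tau G_k-a_k,\qquad X_{k+1}-Y_{k+1}=\theta\tau G_k+b_k,\qquad\|b_k-\nu_k\|\le\|a_k\|+O(\tau\eta_k).$$

We bound the three terms of $W_{k+1}$ in turn. The vector $a_k$ is normal to $\mathcal X$ at $X_{k+1}$, so $\langle a_k,X_{k+1}\rangle\ge R\|a_k\|$. Hence

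$$r_{k+1}^2\le r_k^2-2\tau\langle\Gamma_k,X_k\rangle+\tau^2\|\Gamma_k\|^2-2R\|a_k\|+\mathcal E_k.\tag{6}$$

By (5),

$$-2\tau\langle f_{k+1},X_{k+1}-Y_{k+1}\rangle=-2\theta\tau^2\langle f_k,\Gamma_k\rangle-2\tau\langle f_k,\nu_k\rangle+O(\tau s_k\|a_k\|)+\mathcal E_k.\tag{7}$$

In $\Psi(X_{k+1},Y_{k+1})$, replacing $Y_{k+1}$ by $Y_k$ changes a vector of size $O(\tau s_k)$ by $O(\tau^2s_k)$, and so costs $\mathcal E_k$. The function $\Psi(\cdot,Y_k)$ is convex, with gradient $2\bar\nu_k$ at $X_k$. Thus

$$-\Psi(X_{k+1},Y_{k+1})\le-\Psi(X_k,Y_k)+2\tau\langle\bar\nu_k,\Gamma_k\rangle+O(\tau s_k\|a_k\|)+\mathcal E_k.\tag{8}$$

Add (6)–(8). For small $\tau$, the terms containing $\|a_k\|$ have a non-positive sum. Therefore

$$W_{k+1}\le W_k-2\tau\langle f_k,Y_k\rangle-2\tau\langle V_k,X_k\rangle+\tau^2H_k+\mathcal E_k,$$

where

$$H_k=\|\Gamma_k\|^2-2\theta\langle f_k,\Gamma_k\rangle+\tfrac2\tau\big(\langle\bar\nu_k,\Gamma_k\rangle-\langle\nu_k,f_k\rangle\big)=O(s_k^2).$$

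The last term of $H_k$ has conditional mean zero, so $T\,\mathbb E_kH_k=T\,\mathbb E_k\|V_k\|^2-S\|f_k\|^2$.

*Step 3: The drift.* By Assumption 2 and (5), $0\le\langle f_k,Y_k\rangle=O(r_k^2)$. For small $\tau$, it follows that

$$2\tau\langle f_k,Y_k\rangle\ge\frac{p\tau^2}{Tr_k^2}\langle f_k,Y_k\rangle^2=\frac{p\tau^2}{Tr_k^2}\langle f_k,X_k\rangle^2+\mathcal E_k .$$

Apply Lemma 4 conditionally on $\mathcal F_k$, with $\xi=\langle V_k,X_k\rangle$ and $H=H_k-p\langle f_k,X_k\rangle^2/(Tr_k^2)$. Since $\varphi_p$ is increasing,

$$\mathbb E_k\varphi_p(W_{k+1})\le\varphi_p(W_k)+r_k^{p-2}\big(\tau^2D_k/T+\mathcal E_k\big),$$

$$D_k=T\,\mathbb E_k\|V_k\|^2-S\|f_k\|^2+\frac{(p-2)T\,\mathbb E_k\langle V_k,X_k\rangle^2-p\langle f_k,X_k\rangle^2}{r_k^2}.$$

There are three cases.

- In case (a), Lemma 1 gives $D_k\le(\Lambda-1-S)\|f_k\|^2$.
- In case (b) with $p\ge2$, (1), (2) and $Q\ge0$ give $D_k\le(4d-5+2p-S)\|f_k\|^2$.
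- In case (b) with $p<2$, we use (1), the inequality in (2), and $\|f_k\|^2\|X_k\|^2/r_k^2=\|f_k\|^2+O(\eta_k^2)$. They give
$$D_k\le\Big(4d-5+2p+\frac{3(2-p)}{d+2}-S\Big)\|f_k\|^2+O(\eta_k^2).$$

In each case the coefficient of $\|f_k\|^2$ is negative. Since $s_k^2\le2\|f_k\|^2+2\eta_kr_k$, there are $c,C>0$ such that, for small $\tau$,

$$\mathbb E_k\varphi_p(W_{k+1})\le\varphi_p(W_k)-c\tau^2\|f_k\|^2r_k^{p-2}+C\tau\eta_kr_k^{p-1}.\tag{9}$$

*Step 4: The case $p\le1$ of (i).* Here $\eta_kr_k^{p-1}\le\eta_k^p$, which is summable. By Lemma 3 and the boundedness of $r_k$, a.s. $W_k$ converges and $f_k\to0$. Consequently $X_k-Y_k\to0$, the distance $\|X_k-x_*\|$ converges, and every cluster point of $(X_k)$ is a zero of $F$, hence a CP.

Since $\mathcal X_*$ is convex and meets $\operatorname{int}\mathcal X$, finitely many interior CPs affinely span it. Choose $\tau_0$ so that the argument above applies to each of them. Any two cluster points then lie in the affine hull of these CPs and have equal distances to each of them. They therefore coincide.

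*Step 5: Regular games.* Regularity and (5) give $r_k=O(s_k)$, so $\|f_k\|^2\ge c'r_k^2-\eta_k^2$ for some $c'>0$. For every $\epsilon>0$ and $0<\eta\le r$, we have $\eta r^{p-1}\le\epsilon r^p+C_\epsilon\eta^p$. For fixed $\tau$, (9) thus yields

$$\mathbb E_k\varphi_p(W_{k+1})\le\lambda'\varphi_p(W_k)+C'\eta_k^p$$

with $\lambda'\in(0,1)$. Iterating and inserting the bound on $\eta_k^p$ proves (ii), even with $r_k^p$ on the left, for any $\lambda\in(\max\{\lambda',2^{-p}\},1)$.

If $\sum_k\delta_k^p<\infty$, then $\sum_k\mathbb Er_k^p<\infty$, so $r_k\to0$ a.s. Together with (5), this completes (i). ∎

### E. Proof of Theorem 2

Translate and rescale so that $x_*=0$ and $\|A\|=1$. Let $J(x)=(x^1)^\top Ax^2$ on all of $\mathbb R^{2d}$, and let $\sigma$ be the least singular value of $A$. Then $\langle F(x),x\rangle=0$ and $\sigma\|x\|\le\|F(x)\|\le\|x\|$.

If $p=0$, set $q=0$. Otherwise choose $q\in(0,p)$ that still satisfies (4) in place of $p$. Constants in $O(\cdot)$, and hence all restrictions on $\tau$, depend only on $d,T,\theta,q$.

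*Step 1: A sign-flip coupling.* Since $J$ is quadratic,

$$G_k=\Gamma(\bar Y_k,\mathbf u_k)+\delta_k\zeta(\mathbf u_k),\qquad\zeta(\mathbf u)=\frac dT\sum_{t=1}^T\big(J(u_t)-J(u_0)\big)\Sigma u_t,$$

with $\Sigma$ as in Appendix B. The map $\Gamma$ is linear in $y$ and even in $\mathbf u$. The map $\zeta$ is odd and continuous. It is non-zero when $u_1=\dots=u_T$ and $J(u_1)\ne J(u_0)$. Hence $\mathbb P(\|\zeta\|\ge\zeta_0)\ge\zeta_0$ for some $\zeta_0>0$.

Fix a large $\ell$. From $(X_\ell,Y_\ell)$, run two copies of (OMD) *without projections*. The first uses $\mathbf u_\ell,\mathbf u_{\ell+1},\dots$, and the second uses $-\mathbf u_\ell,\mathbf u_{\ell+1},\dots$. Given $\mathcal F_\ell$, the two copies have the same law.

Let $x_k,y_k,g_k$ be the differences between their base states, leading states and estimates. Then

$$x_{\ell+1}=-2\tau\delta_\ell\zeta(\mathbf u_\ell),\qquad y_{\ell+1}=(1+\theta)x_{\ell+1}.$$

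For $k>\ell$, all additive terms cancel:

$$x_{k+1}=x_k-\tau g_k,\qquad y_{k+1}=x_{k+1}-\theta\tau g_k,\qquad g_k=\Gamma(y_k,\mathbf u_k)+e_k.$$

Here $e_k=-\Gamma\big([\delta_ky_k^i/\varrho^i]_i,\mathbf u_k\big)$. Take $\ell$ so large that $\|e_k\|\le\sigma^2\tau^2\|y_k\|$ for all $k>\ell$.

Now write $f_k=F(y_k)$, $\Gamma_k=\Gamma(y_k,\mathbf u_k)$ and $V_k=\Gamma_k-f_k$. Then

$$\|e_k\|\le\tau^2\|f_k\|,\qquad\|e_k\|\|y_k\|\le\tau^2\|f_k\|^2,\qquad g_k=O(\|f_k\|).\tag{10}$$

Work on the event $\|\zeta(\mathbf u_\ell)\|\ge\zeta_0$. From $y_{\ell+2}=y_{\ell+1}/(1+\theta)+O(\tau\|f_{\ell+1}\|)$ we get $\|f_{\ell+2}\|\ge\|f_{\ell+1}\|/(2+2\theta)$. Hence $x_{\ell+2}-y_{\ell+2}=O(\tau\|f_{\ell+2}\|)$. The induction in Step 1 of Appendix D, with $\eta_k=0$, now gives

$$x_k\ne0,\qquad x_k-y_k,\ \ f_{k+1}-f_k=O(\tau\|f_k\|)\qquad(k\ge\ell+2).\tag{11}$$

Also $\tau\zeta_0\delta_\ell\le\|x_{\ell+2}\|=O(\delta_\ell)$.

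*Step 2: Growth of the difference.* Define

$$\chi(x)=\|x^1\|^2-\|x^2\|^2,\qquad h(x)=\frac{J(x)\chi(x)}{\|x\|^2}.$$

The function $h$ is smooth away from $0$ and homogeneous of degree two, with Hessian $O(1)$. Since $\|\nabla J\|=\|F\|$ and

$$2|J(x)|=|\langle\nabla J(x),x\rangle|\le\|F(x)\|\|x\|,\tag{12}$$

we have $\nabla h(x)=O(\|F(x)\|)$.

For $f=F(x)$, direct computation gives

$$\langle f^1,x^1\rangle=-\langle f^2,x^2\rangle=J(x),\qquad\langle\nabla J,f\rangle=\|f^1\|^2-\|f^2\|^2,\qquad\langle\nabla\chi,f\rangle=4J.$$

It follows that

$$\|x\|^2\langle\nabla h,f\rangle=(\|f^1\|^2-\|f^2\|^2)\chi+4J^2,\qquad 2Q=\|f\|^2\|x\|^2+(\|f^1\|^2-\|f^2\|^2)\chi+8J^2.$$

Subtracting these identities gives

$$\frac{2Q(f,x)}{\|x\|^2}-\langle\nabla h(x),f\rangle=\|f\|^2+\frac{4J(x)^2}{\|x\|^2}\in\big[\|f\|^2,\,2\|f\|^2\big],\tag{13}$$

where the inclusion uses (12).

Set $\gamma=\frac{2-q}{(d+2)T}$ and, for $k\ge\ell+2$,

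$$w_k=\|x_k\|^2-2\tau\langle f_k,x_k-y_k\rangle+\gamma\tau h(x_k)=(1+O(\tau))\|x_k\|^2.$$

Using (10), (11), $\langle f_k,y_k\rangle=0$ and Taylor's formula for $h$,

$$w_{k+1}=w_k-2\tau\langle V_k,x_k\rangle+\tau^2\big(\|\Gamma_k\|^2-2\theta\langle f_k,\Gamma_k\rangle-\gamma\langle\nabla h(x_k),\Gamma_k\rangle\big)+O(\tau^3\|f_k\|^2).$$

Apply Lemma 4 with $r=\|x_k\|$, $s=\|f_k\|$ and $\eta=0$, and then Lemma 2. By (11), we may replace $f_k$ by $f=F(x_k)$ within the error term. This gives

$$\mathbb E_k\varphi_q(w_{k+1})=\varphi_q(w_k)+\frac{\tau^2}{T}\|x_k\|^{q-2}\big(D_k+O(\tau\|f\|^2)\big),$$

$$D_k=(4d-5+2q-S)\|f\|^2+\frac{2-q}{d+2}\Big(\frac{2Q(f,x_k)}{\|x_k\|^2}-\langle\nabla h(x_k),f\rangle\Big).$$

By (13) and (4), $D_k\ge c\|f\|^2$ with $c=c(d,T,\theta,q)>0$. Fix $\tau$ small enough for this to dominate the error. Since $\|f\|\ge\sigma\|x_k\|$, there is $\mu>0$, independent of $\ell$, such that

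$$\mathbb E_k\varphi_q(w_{k+1})\ge\varphi_q(w_k)+\mu w_k^{q/2},\qquad w_{k+1}\le2w_k\qquad(k\ge\ell+2).\tag{14}$$

*Step 3: One excursion.* Let $B=2\operatorname{diam}(\mathcal X)^2$, $z_j=w_{\ell+2+j}$ and $\kappa=\inf\{j:z_j\ge B\}$. For large $\ell$,

$$z_-:=(\tau\zeta_0\delta_\ell)^2/2\le z_0<B.$$

Condition on $\mathcal F_{\ell+2}$ and stop at $\kappa\wedge m$.

If $q=0$, then (14) gives $\mu\,\mathbb E[\kappa\wedge m]\le\log(2B/z_-)$. Thus $\mathbb P(\kappa\le m)\ge1/2$ once $m\ge2\mu^{-1}\log(2B/z_-)$.

If $q>0$, then $\rho^{-j}z_j^{q/2}$ is a submartingale, where $\rho=1+q\mu/2$. Hence

$$z_-^{q/2}\le(2B)^{q/2}\,\mathbb P(\kappa\le m)+\rho^{-m}B^{q/2}.$$

Take the least $m$ for which the last term is at most $z_-^{q/2}/2$. Then $\mathbb P(\kappa\le m)\ge\frac12\big(z_-/(2B)\big)^{q/2}$.

For small $\tau$, $w_k\ge B$ implies $\|x_k\|>\operatorname{diam}\mathcal X$. In both cases we therefore obtain $c_1,C_1>0$, independent of $\ell$, and deterministic integers $1\le m_\ell\le C_1\log(1/\delta_\ell)$ with

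$$\mathbb P\Big(\max_{\ell<k\le\ell+m_\ell}\|x_k\|>\operatorname{diam}\mathcal X\ \Big|\ \mathcal F_\ell\Big)\ge c_1\delta_\ell^q .$$

On this event, at least one copy leaves $\mathcal X$. By equality of laws, the first copy does so with conditional probability at least $c_1\delta_\ell^q/2$.

The first copy coincides with the true algorithm until one of its states first leaves $\mathcal X$. At that moment the corresponding true state is the projection of an exterior point, and so lies on $\partial\mathcal X$. Let $E_\ell\in\mathcal F_{\ell+m_\ell}$ be the event that $X_k$ or $Y_k$ lies on $\partial\mathcal X$ for some $\ell<k\le\ell+m_\ell$. We have shown that

$$\mathbb P(E_\ell\mid\mathcal F_\ell)\ge c_1\delta_\ell^q/2.$$

*Step 4: Infinitely many excursions.* Take $\ell_1$ large and $\ell_{j+1}=\ell_j+m_{\ell_j}$. Then $\sum_j\delta_{\ell_j}^q=\infty$. This is immediate if $q=0$. If $0<q<p$, monotonicity of the radii gives

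$$\infty=\sum_{k\ge\ell_1}\delta_k^p\le C_1\sum_j\delta_{\ell_j}^p\log(1/\delta_{\ell_j})\le C_2\sum_j\delta_{\ell_j}^q.$$

Since $E_{\ell_j}\in\mathcal F_{\ell_{j+1}}$, Lévy's conditional Borel-Cantelli lemma shows that infinitely many of the $E_{\ell_j}$ occur a.s. ∎

### F. Proof of Theorem 3

*(i)* Almost surely, every tuple $\mathbf u$ of directions is a cluster point of $(\mathbf u_k)$. If $X_k,Y_k\to x$, then Lemma 1 gives $x=\Pi(x-\tau\Gamma(x,\mathbf u))$ for every $\mathbf u$. Thus $-\Gamma^i(x,\mathbf u)$ always lies in the normal cone of $\mathcal X^i$ at $x^i$.

Suppose $g=\nabla J^i(x)\ne0$. Since all $n^j\ge2$, we can take $u_1=\dots=u_T$ orthogonal to $g$. Take $u_0$ with $\langle g,u_0\rangle\ne0$. Then $\Gamma^i=-n^i\langle g,u_0\rangle u_1^i$ is non-zero and changes sign with $u_0$. The normal cone therefore contains a line, which contradicts $\operatorname{int}\mathcal X^i\ne\emptyset$.

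*(ii)* Hoeffding's inequality, applied conditionally on $\mathcal F_k$ and $u_{k,0}$, gives

$$\mathbb P\big(\|V(Y_k,\mathbf u_k)\|>\epsilon\big)\le2ne^{-c\epsilon^2T_k}.$$

This is summable for every $\epsilon>0$, so $G_k=F(Y_k)+o(1)$ a.s. Fix such a sample path, and set $\alpha_k=\|X_k-Y_k\|$ and $\beta_k=\|X_{k+1}-Y_k\|$.

Adding the optimality conditions of the two projections gives the standard inequality for Popov's method [15]: for $z\in\mathcal X$,

$$\|X_{k+1}-z\|^2\le\|X_k-z\|^2-\alpha_k^2-\beta_k^2-2\tau\langle G_k,Y_k-z\rangle+2\tau\langle G_k-G_{k-1},Y_k-X_{k+1}\rangle.$$

The last term is at most $\tau L(\alpha_k^2+\beta_{k-1}^2+2\beta_k^2)+o(1)$. Let $z$ be the CP nearest to $X_k$, and set $Z_k=\operatorname{dist}(X_k,\mathcal X_*)^2+\beta_{k-1}^2/3$. Assumption 2 yields

$$Z_{k+1}\le Z_k-(\tfrac13-\tau L)\,\omega_k+o(1),\qquad\omega_k:=\alpha_k^2+\beta_{k-1}^2+\beta_k^2.$$

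If $\omega_k\to0$ along a subsequence, every cluster point $x$ of $X_k$ along it satisfies $x=\Pi(x-\tau F(x))$, so $Z_k\to0$ along it. Hence, for each $\epsilon>0$, there is $c>0$ such that for large $k$, $Z_k\ge\epsilon$ implies $Z_{k+1}\le Z_k-c$. Since also $Z_{k+1}\le Z_k+o(1)$, we get $\limsup_kZ_k\le\epsilon$. Thus $Z_k\to0$, which proves the claim for both sequences.

*(iii)* If $X_k\to x_*$, then eventually $\tau G_k=X_k-X_{k+1}$. So $G_k\to0$, $Y_k\to x_*$ and, by Lemma 1, $\Gamma^i(x_*,\mathbf u_k)\to0$. These last vectors are independent across $k$. We show that a.s. they do not tend to zero.

Let $g=\nabla J^i(x_*)$, and let $\xi_t$ be the first coordinate of $n^i\langle g,u_t-u_0\rangle u_t^i$. Given $u_0$, the $\xi_t$ are i.i.d., centered, and bounded by some $K$. Expanding the square and using the symmetry of $u_t$, their variance is at least

$$v:=(n^i)^2\,\mathbb E\big[\langle g,u_1\rangle^2[u^i_1]_1^2\big]>0,$$

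where $[\cdot]_1$ denotes the first coordinate. Their positive and negative parts therefore have mean at least $v/(2K)$. So there are $a>0$ and $\pi_0\in(0,1)$ with $\mathbb P(\pm\xi_t\ge a\mid u_0)\ge\pi_0$.

Fix $\epsilon\in(0,1)$. Condition on $u_0$ and on all but the first $\lceil\epsilon T_k\rceil$ summands. With probability at least $\pi_0^{\epsilon T_k+1}$, each of these first summands has modulus at least $a$ and the same sign as the sum of the others (counting zero as positive). Thus

$$\mathbb P\big(\|\Gamma^i(x_*,\mathbf u_k)\|\ge a\epsilon\big)\ge\pi_0^{\epsilon T_k+1}.$$

For some $M$, we have $T_k\le M\log k$ for infinitely many $k$. Choose $\epsilon$ with $\epsilon M\log(1/\pi_0)\le1/2$. For those $k$, monotonicity of the sample sizes gives $\sum_{j\le k}\pi_0^{\epsilon T_j}\ge\sqrt k$. The second Borel-Cantelli lemma completes the proof. ∎
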